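\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ser}{Ser}
\DeclareMathOperator{\Mov}{Mov}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Competitive ratio and regret for $k$-server:\\ a constant factor on service, a polylogarithmic factor on movement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one guarantee for the $k$-server problem that contains both a competitive ratio and an approximate regret bound. Consider a benchmark that keeps $k$ base locations, serves each request by a round trip from the nearest base at total cost $S$, and relocates its bases at total cost $M$. On every $n$-point metric space of diameter one, our polynomial time algorithm has expected cost
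\[
O(S)+O(\log^8 n)\cdot(M+k),
\]
simultaneously for all benchmarks and all time intervals. Earlier guarantees for general metrics either lose a factor at least logarithmic in $k$ on $S$, or a factor polynomial in $k$ on $M$.

We also show that the constant in front of $S$ cannot be brought close to one, for two separate reasons. A factor of $1+\eps$ is NP-hard to achieve, even against a benchmark that never moves. Moreover, regardless of running time, it forces a super-polylogarithmic factor on $M$. The second bound is derived from locally decodable codes. Both obstacles disappear if the algorithm has $O(k\log(1/\eps))$ servers.

In particular, we prove the two conjectures of Daniely and Mansour on regret minimization for $k$-server.
\end{abstract}

\newpage

\section{Introduction}

In the $k$-server problem, requests appear one at a time in a metric space. An online algorithm must bring one of its $k$ servers to each request, and it pays for the distance traveled. There are two standard ways to judge such an algorithm.

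Competitive analysis compares it with the best offline schedule. This benchmark is very strong, and the price is a factor that grows with $k$. The guarantee allows this factor even on easy inputs, for example when the requests come from $k$ fixed clusters. Regret minimization compares the algorithm with the best fixed placement of the servers, from which every request is served by a round trip. Here one can hope to lose almost nothing, but the guarantee says little once the clusters start to drift.

Daniely and Mansour~\cite{DM} showed that a single algorithm can have both guarantees, with low regret on every time interval. For $k$-server their result leaves two difficulties. First, the running time is exponential in $k$. They conjectured that vanishing regret is NP-hard to achieve, and that a constant factor against the best fixed placement is achievable efficiently. Second, an interval regret bound starts afresh whenever the benchmark changes. A small drift of one cluster is charged as much as a relocation of all $k$ servers.

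Our goal is a guarantee that charges a benchmark for what it actually does. We split its cost into the {\em service cost} of the round trips and the {\em movement cost} of changing the placement. We give a polynomial time algorithm, for every metric space, that loses a constant factor on the service cost and a polylogarithmic factor on the movement cost. An offline schedule has no service cost, so the algorithm is polylogarithmically competitive. A fixed placement has no movement cost, so the algorithm is within a constant factor of it, up to an additive term that does not grow with time. The constant factor persists for every benchmark that spends at most an inverse polylogarithmic fraction of its cost on movement.

For paging, such guarantees are known with a factor of $1+\eps$ on the service cost. We show that general metrics are different. The factor $1+\eps$ is NP-hard, and even without a limit on computation it is incompatible with a polylogarithmic factor on movement.

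{\bf Related Work.}
Separate ratios for service and movement were used to connect competitive analysis with learning by Blum and Burch~\cite{BB}, and by Blum, Burch and Kalai~\cite{BBK}, who called their paging algorithm {\em finely competitive}. Guarantees of this kind are known for weighted paging~\cite{BBN}, matroids~\cite{BCNS} and general metrical task systems~\cite{BCLL,CL}. The last results apply to $k$-server through its roughly $n^k$ configurations. This gives exponential running time and a movement factor polynomial in $k$.

The first polylogarithmic competitive ratio for $k$-server is due to Bansal, Buchbinder, M\k{a}dry and Naor~\cite{BBMN}. The ratio $O(\log^2k\log n)$ was obtained in~\cite{BCLLM}, with a discrete version in~\cite{BGMN} and a polynomial time implementation by Coester and Cosson~\cite{CC}. The ratio $O(\log^2k)$ was recently announced~\cite{OAI}, matching the lower bound of~\cite{BCR}. Coester, Huang and Mitzenmacher~\cite{CHM} transfer it to $k$-median clustering with movement costs. In these guarantees the ratio multiplies the whole cost of the benchmark, including its service cost.

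On the learning side, efficient algorithms for online $k$-median against a {\em fixed} solution were given in~\cite{FPS,HGKP}; the second has a constant factor, but movement is free. With movement costs, Christou, Skoulakis and Cevher~\cite{CSC} obtained the factor $O(\log n)$. A constant factor against a fixed solution, with some sublinear regret, can also be obtained by running the algorithms of~\cite{HGKP} or~\cite{KKL} on blocks of requests. What is new here is that the benchmark may move, at a polylogarithmic price per unit of distance. As for hardness, Daniely and Mansour showed that efficient vanishing regret would give a $(2+\eps)$-approximation for $k$-median. Such an approximation has since been found~\cite{CGLSS}, so that reduction is no longer an obstacle.

Technically, our fractional algorithm uses the polytope of~\cite{BCLLM,BGMN}, and a heavy child decomposition as in~\cite{BBMN}. Our rounding is a dynamic version of the bundling and pairing scheme for $k$-median~\cite{CGTS,ChL}. It borrows the idea of discarding a ball only after its mass has changed substantially from~\cite{BLY}, and the idea of fusing tree clusters from~\cite{Lee}. The gadget in our lower bounds resembles those used for online stochastic matching~\cite{PPSW}.

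\section{Model and Results}

\subsection{Finely competitive algorithms for $k$-server}

{\bf The model.}
Let $(X,d)$ be a metric space with $n>k$ points and diameter at most $1$. A {\em configuration} is a multiset of $k$ points. We write $W(C,C')$ for the cost of a minimum matching between two configurations, and $d(p,C)=\min_{q\in C}d(p,q)$. The requests $p_1,p_2,\ldots\in X$ are chosen by an oblivious adversary. For a sequence of configurations $C=(C_t)_{t\ge0}$ and a time interval $I$, let
\[
\Ser_I(C)=\sum_{t\in I}2\,d(p_t,C_t),\qquad \Mov_I(C)=\sum_{t\in I}W(C_{t-1},C_t).
\]
An online algorithm sees $p_t$ and then picks a configuration $A_t$. Its cost on $I$ is $\Ser_I(A)+\Mov_I(A)$. This is the formulation of~\cite{DM}. It is the usual $k$-server problem, since $2d(p_t,A_t)$ pays for sending a server to $p_t$ and back. We call an algorithm {\em efficient} if step $t$ takes time polynomial in $\log t$ and in the bit length of the metric and of the parameters. Sampling uniformly from $[0,1]$ counts as one operation.

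\begin{definition}
An algorithm is {\em $(\alpha,\beta)$-competitive} if for every request sequence, every sequence of configurations $C$ and every interval $I$,
\[
\E\left[\Ser_I(A)+\Mov_I(A)\right]\le\alpha\Ser_I(C)+\beta\left(\Mov_I(C)+k\right).
\]
\end{definition}

Our main result is the following. All hidden constants are absolute unless stated otherwise.

\begin{theorem}\label{thm:main}
There is an efficient $k$-server algorithm that is $(O(1),O(\log^8n))$-competitive on every $n$-point metric space. More generally, for every $\gamma\ge1$ there is an efficient algorithm such that, for all $C$ and $I$,
\[
\E\left[\Ser_I(A)+\gamma\Mov_I(A)\right]\le O(1)\Ser_I(C)+O(\gamma\log^8n)\left(\Mov_I(C)+k\right).
\]
\end{theorem}

An $(\alpha,\beta)$-competitive algorithm is $\beta$-competitive in the usual sense. Hence $\beta=\Omega(\log^2k)$ on some metrics, whatever $\alpha$ is~\cite{BCR}. With more servers, $\alpha$ can be made close to one.

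\begin{theorem}\label{thm:aug}
For every $0<\eps\le\frac12$ there is an efficient algorithm with $O(k\log(1/\eps))$ servers that is $\left(1+\eps,\,O(\eps^{-2}\log^8(n/\eps))\right)$-competitive against benchmarks with $k$ servers.
\end{theorem}

\subsection{Competitive ratio, regret and clustering}

The guarantee of Theorem~\ref{thm:main} can be added to any other algorithm.

\begin{corollary}\label{cor:base}
Given a $c$-competitive $k$-server algorithm, one can construct, with polynomial overhead, an algorithm that is both $O(c)$-competitive and $(O(1),O(\log^8n))$-competitive.
\end{corollary}

Against a fixed configuration, Theorem~\ref{thm:main} has the additive term $O(k\log^8n)$ on every interval. The positive conjecture of~\cite{DM} asks for a constant factor with an additive term $\sqrt{\poly(k)T}$, where $T$ is the known horizon. This term does not involve $n$, and the conjecture follows from the next corollary.

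\begin{corollary}\label{cor:static}
There is an algorithm, running in time polynomial in $T$ and in the size of the metric, whose expected cost on $T$ requests is at most $O(1)$ times the cost of the best fixed configuration, plus $O(k^2\log^9(T+k))$.
\end{corollary}

In online $k$-median with moving costs~\cite{CSC}, the learner places $k$ centers in each round, and only then sees up to $r$ clients. It pays their distances to the centers, plus $\gamma$ times the distance moved by the centers. We improve the factor $O(\log n)$ of~\cite{CSC} to a constant, and allow the benchmark to move.

\begin{corollary}\label{cor:cluster}
There is an efficient learner whose expected cost is $O(S)+O((\gamma+r)\log^8n)(M+k)$ against every sequence of $k$ centers with connection cost $S$ and total movement $M$.
\end{corollary}

\subsection{The factor on service cannot be close to one}

The next theorem proves the negative conjecture of~\cite{DM} in a stronger form.

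\begin{theorem}\label{thm:np}
There is $\eps>0$ such that the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For no $\mu>0$ is there a $k$-server algorithm, running in time polynomial in $T$ and in the size of the metric, whose expected cost is at most $1+\eps$ times the cost of the best fixed configuration plus $\poly(n)T^{1-\mu}$.
\end{theorem}

Our last result is unconditional. Call $\mathrm{Enc}:\{0,1\}^N\to\{0,1\}^m$ a {\em $(q,\zeta)$-code} if for every $i\in[N]$ there are at least $\zeta m$ disjoint sets $J\subseteq[m]$, each of size at most $q$, such that $x_i$ is a function of $\mathrm{Enc}(x)|_J$. This is the standard combinatorial form of a locally decodable code~\cite{KT}, with decoding that is always correct on codewords.

\begin{theorem}\label{thm:ldc}
For all $q$ and $\zeta>0$ there is $\eps>0$ with the following property. Given a $(q,\zeta)$-code with $m$ large enough, there is a metric with $\poly(m)$ points on which every $(1+\eps,\beta)$-competitive algorithm for $k=2m$ servers has $\beta\ge\eps N$.

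Consequently, there is an absolute $\eps>0$ such that, for infinitely many $n$, some $n$-point metric and some $k$ force every $(1+\eps,\beta)$-competitive algorithm to have
\[
\beta\ge(\log n)^{\Omega(\log\log n/\log\log\log n)}.
\]
Both bounds hold for any running time, and with any additive constant in place of $\beta k$.
\end{theorem}

\section{Overview of the Proofs}

{\bf Why a tree embedding is not enough.}
The usual route to a polylogarithmic ratio replaces the metric by a random tree. This stretches distances by $O(\log n)$. We can afford that on the movement cost, but not on the service cost. So the algorithm has to measure service in the original metric, and use the tree only to control its movement.

{\bf The fractional algorithm.}
We run mirror descent with a regularizer defined on the tree. A request $p$ attracts mass into each ball around $p$, in the original metric, that holds less than one server. The standard analysis then bounds the service cost. The difficulty is the movement. A ball may hold almost a full server, split between distant branches of the tree. The request is then nearly free, but it can still cause a large movement.

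We show that the movement is always bounded by the service cost that the algorithm would pay {\em in the tree}. For this we use the entropy $z\ln z+(1-z)\ln(1-z)$, under which both nearly empty and nearly full coordinates move slowly, together with a majorization argument. It remains to bound the algorithm's service cost in the tree. We do so by adding this cost to the loss, with a weight of about $\eps/\log n$. The weight cancels the stretch, so the loss of the benchmark grows only by a factor of $1+\eps$. The price is one more logarithmic factor in the movement, which a smaller learning rate absorbs.

{\bf Rounding.}
Rounding on a random tree would again lose $\log n$ on the service cost. We prepare the measure in two steps. First, whenever close to one server is concentrated in an isolated ball, we gather it at a single point. Second, we fuse tree clusters into pools of mass at least one, so that every point has a nearby server with certainty. Both structures are rebuilt only after a constant amount of mass has moved across them, and this movement pays for the rebuilding.

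{\bf Lower bounds.}
We design a round of requests in which an algorithm with nearly optimal cost must first commit to a Boolean assignment, and is then tested on a set of clauses. The PCP theorem gives Theorem~\ref{thm:np}. For Theorem~\ref{thm:ldc}, the benchmark holds a codeword and round $i$ tests the $i$th message bit. The algorithm learns only one bit per round. But that bit is tested in $\Omega(k)$ disjoint ways, so a wrong guess costs $\Omega(k)$.

\section{Future Directions}

We have not optimized the exponent $8$ or the constant factor in Theorem~\ref{thm:main}. The natural target is an $(O(1),O(\log^2k))$-competitive algorithm, with no dependence on $n$. It would also be interesting to find the smallest $\alpha$ that is achievable efficiently, and the smallest $\alpha$ that is compatible with a polylogarithmic $\beta$. Our results show that both thresholds are constants larger than one, but they do not determine them.

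Theorem~\ref{thm:ldc} raises another question. If $\beta=n^{o(1)}$ were achievable for every fixed $\alpha>1$, then $(q,\zeta)$-codes would need super-polynomial length for all constant $q$ and $\zeta$. We do not know whether such codes are the only obstruction.

\section{A Fractional Algorithm}

\subsection{Notations and conventions}

We write $B(p,s)$ for the closed ball of $d$, $\one_p$ for a unit mass at $p$, $d_{\min}$ for the smallest positive distance, and $x_+=\max(x,0)$. Powers of two may have negative exponents. For measures $y,y'$ of equal mass, $W(y,y')$ is the transportation distance. It is a norm of $y-y'$, equal to the maximum of $\inner{h,y-y'}$ over $1$-Lipschitz $h$. For a measure of mass at least $1$, define
\[
R(p,y)=\int_0^1\left(1-y(B(p,s))\right)_+ds .
\]
For a configuration, $R(p,C)=d(p,C)$. We use $W$ and $R$ to extend $\Mov_I$ and $\Ser_I$ to sequences of measures.

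By~\cite{FRT}, one can sample in polynomial time an ultrametric $\rho$ on $X$ with $d\le\rho$ and $\E\rho(p,q)\le O(\log n)\,d(p,q)$ for all $p,q$. After rounding up and truncating at $1$, we may assume that its nonzero values are powers of two, at most $1$. We call $\rho$ a {\em random tree}. We let $L\ge\log_2n$ be an upper bound on its expected stretch. We take $L=\Theta(\log n)$, except in the proof of Theorem~\ref{thm:aug}.

A superscript $\rho$ means that distances are measured in $\rho$. Thus $\E\Mov_I^\rho(y)\le L\Mov_I(y)$ when $y$ does not depend on $\rho$. A {\em cluster of level $r$} is a closed $\rho$-ball of radius $r$. The clusters of level $r$ partition $X$, and each has $d$-diameter at most $r$.

This section proves the following theorem. The extra half server will be removed by the rounding.

\begin{theorem}\label{thm:frac}
Let $2^{-L}\le\eps\le1$ and $0<\eta\le1$. There is an efficient online algorithm that produces random measures $y_t$ of mass $k+\frac12$ such that for all $C$ and $I$, with $K=\frac{L^2}{\eta}(\Mov_I(C)+k)$,
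\[
\E\Ser_I(y)\le(1+\eps)^2\Ser_I(C)+O(K),\qquad
\E\Mov_I(y)\le O\!\left(\frac{\eta L^2}{\eps}\right)\left(\Ser_I(C)+K\right).
\]
\end{theorem}

\subsection{The algorithm}

Sample a random tree $\rho$. Its distinct clusters form a rooted tree whose leaves are the points of $X$. For a node $u$ other than the root, let $w_u$ be the $\rho$-diameter of its parent. These weights at least halve at each step down the tree. Set $\theta=\eps/(8n)$ and $\delta=\theta/n$, so that $\ln(1/\delta)=O(L)$.

\paragraph{States.}
A node $u$ has {\em slots} $(u,1),\ldots,(u,|u|)$, each of weight $w_u$. One should think of $z_{u,j}$ as the probability that $u$ holds at least $j$ servers. The root slots are constants: $1-\delta$ for $j\le k$, and $\delta$ for $j>k$. Let $P$ be the set of all assignments of values in $[0,1-\delta]$ to the other slots such that
\begin{equation}\label{eq:poly}
\sum_{e\in J}z_e\le\sum_{j\le|J|}z_{u,j}\qquad\text{for every internal node $u$ and every set $J$ of slots of its children.}
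\end{equation}
Let $P_\delta=\{z\in P:z\ge\delta\}$ and $Z_u=\sum_jz_{u,j}$. By~\eqref{eq:poly}, $Z_u$ is at least the sum of $Z_v$ over the children $v$ of $u$. Also $Z_{\rm root}\le k+\theta$. Nodes of equal weight are disjoint, and therefore
\begin{equation}\label{eq:size}
\sum_{u\ne{\rm root}}w_uZ_u\le2(k+1).
\end{equation}
A configuration $C$ is represented by $z^C\in P_\delta$, where $z^C_{u,j}=1-\delta$ if $C$ has at least $j$ servers in $u$, and $z^C_{u,j}=\delta$ otherwise. Moving a server from $p$ to $q$ changes one slot in each node that contains exactly one of $p,q$. Hence $\sum_ew_e|z^C_e-z^{C'}_e|\le4W^\rho(C,C')$.

Let $\kl(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$ and $\logit a=\ln\frac a{1-a}$. We use the divergence $D(z\|z')=\sum_ew_e\kl(z_e,z'_e)$, where the sum is over the non-root slots. On $P_\delta$, its derivative in $z_e$ is at most $2w_e\ln(1/\delta)$ in absolute value. So for $z\in P_\delta$,
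\begin{equation}\label{eq:lip}
D(z^C\|z)=O(Lk),\qquad\left|D(z^C\|z)-D(z^{C'}\|z)\right|\le O(L)\,W^\rho(C,C').
\end{equation}

\paragraph{Losses.}
Given the request $p=p_t$ and $0<s\le1$, let $u(s)\subseteq B(p,s)$ be the cluster of level $s$ that contains $p$. Define the affine functions
\[
\phi_s(z)=1-\delta-z_{u(s),1},\qquad
\psi_s(z)=\phi_s(z)-\sum_{q\in B(p,s)\setminus u(s)}(z_{q,1}-\delta).
\]
They measure the missing mass in the cluster and in the ball, respectively. The loss and the update are
\[
c_t(z)=\int_0^1\left[(\psi_s(z)-2\theta)_++\frac\eps L(\phi_s(z)-\theta)_+\right]ds,\qquad
z_t=\arg\min_{z\in P}\ \eta c_t(z)+D(z\|z_{t-1}).
\]
The integral is a finite sum. We start from $z_0=z^{A_0}$.

We claim that $z_t\in P_\delta$ for all $t$. Given $z\in P$, let $\bar z=\max(z,\delta)$. To see that $\bar z\in P$, apply~\eqref{eq:poly} to $\{e\in J:z_e>\delta\}$, and note that each remaining element of $J$ adds $\delta$ on the left and at least $\delta$ on the right. The loss $c_t$ is nonincreasing in each coordinate, and by induction $z_{t-1}\ge\delta$. So $\bar z$ has a strictly smaller objective than $z$ unless $\bar z=z$. This proves the claim.

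\paragraph{The output.}
For each internal node, call one child with the most leaves {\em heavy}, and the other children {\em light}. Every path from the root contains at most $L$ light nodes. Let $\rep(u)$ be the leaf reached from $u$ through heavy children. With $\kappa=(k+\frac12)/Z_{\rm root}$, the state $z_t$ defines the measure
\[
y_t=\kappa\sum_u\Big(Z_u-\sum_{v\text{ child of }u}Z_v\Big)\one_{\rep(u)}.
\]
It has mass $k+\frac12$, and the choice of $\theta$ gives $\frac1{1-3\theta}\le\kappa\le2$. The coefficient of $Z_u$ in this sum is $\kappa(\one_{\rep(u)}-\one_{\rep({\rm parent}(u))})$, which is zero for heavy $u$. Writing $\Delta$ for the change from time $t-1$ to time $t$, we get
\begin{equation}\label{eq:light}
W(y_{t-1},y_t)\le2\sum_{u\text{ light}}w_u|\Delta Z_u|.
\end{equation}
Next, $y_t(u)\ge\kappa Z_u\ge\kappa z_{u,1}$ for every node $u$. Applying this to $u(s)$ and to the other points of the ball gives $y_t(B(p_t,s))\ge\frac{1-\delta-\psi_s(z_t)}{1-3\theta}$. Hence $1-y_t(B(p_t,s))\le\frac{\psi_s(z_t)-2\theta}{1-3\theta}$, and
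\begin{equation}\label{eq:Rc}
R(p_t,y_t)\le(1+\eps)\,c_t(z_t).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:frac}}

\paragraph{Optimality conditions.}
Fix $t$, and write $z=z_t$ and $z'=z_{t-1}$. The constraints of $P$ are linear, and the constraints $z\ge0$ are slack. So there are a subgradient $g$ of $c_t$ at $z$, and multipliers $\nu_{u,J}\ge0$ supported on the tight constraints~\eqref{eq:poly}, such that
\begin{equation}\label{eq:kkt}
w_e(\logit z_e-\logit z'_e)=\eta|g_e|+b_e-a_e\qquad\text{for every non-root slot }e.
\end{equation}
Here $g\le0$, and $b_{u,j}=\sum_{|J|\ge j}\nu_{u,J}$, which is zero for a leaf $u$. The number $a_e\ge0$ is the sum of $\nu_{u,J}$ over the sets $J\ni e$, plus the multiplier of $z_e\le1-\delta$.

The subgradient has the form $g=\int_0^1(\mu_s\nabla\psi_s+\frac\eps L\lambda_s\nabla\phi_s)\,ds$ with $\mu_s,\lambda_s\in[0,1]$. The weight $\mu_s$ is $1$ if $\psi_s(z)>2\theta$ and $0$ if $\psi_s(z)<2\theta$. The same holds for $\lambda_s$, with $\phi_s$ and $\theta$. Define
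\[
F_t=\int_0^1\left(\mu_s\psi_s(z)+\frac\eps L\lambda_s\phi_s(z)\right)ds,\qquad
V_t=\sum_e|g_e|\,m(z_e),\qquad D_t=D(z\|z'),
\]
where $m(a)=a(1-a)$. Both terms in the integrand of $F_t$ are nonnegative, and $F_t\ge c_t(z_t)$.

\begin{lemma}\label{lem:regret}
$\E\sum_{t\in I}\left(F_t+\frac1\eta D_t\right)\le\frac{1+\eps}2\Ser_I(C)+O(K)$.
\end{lemma}
\begin{proof}
The optimality conditions and the three point identity for Bregman divergences give
\[
\eta\inner{g,z_t-z^{C_t}}\le D(z^{C_t}\|z_{t-1})-D(z^{C_t}\|z_t)-D_t.
\]
We have $\phi_s(z^{C_t})\le1[\rho(p_t,C_t)>s]$ and $\psi_s(z^{C_t})\le1[d(p_t,C_t)>s]$. Since these functions are affine,
\[
\inner{g,z_t-z^{C_t}}\ge F_t-d(p_t,C_t)-\tfrac\eps L\,\rho(p_t,C_t).
\]
Sum over $t\in I$. By~\eqref{eq:lip}, the terms $D(z^{C_t}\|z_{t-1})-D(z^{C_t}\|z_t)$ add up to at most $O(L)(\Mov^\rho_I(C)+k)$. Finally take the expectation over $\rho$, on which neither the requests nor $C$ depend.
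\end{proof}

The next lemma is the reason for including the tree term in the loss.

\begin{lemma}\label{lem:var}
$V_t\le\frac{4L}\eps F_t$.
\end{lemma}
\begin{proof}
If $\lambda_s>0$ then $\phi_s\ge\theta$, so $m(z_{u(s),1})\le\phi_s+\delta\le2\phi_s$. If $\mu_s>0$ then $\phi_s\ge\psi_s\ge2\theta$. In this case $\lambda_s=1$, and
\[
m(z_{u(s),1})+\sum_{q\in B(p,s)\setminus u(s)}m(z_{q,1})\le(\phi_s+\delta)+(\phi_s-\psi_s+n\delta)\le2\phi_s.
\]
Hence $V_t\le4\int_0^1\lambda_s\phi_s\,ds\le\frac{4L}\eps F_t$.
\end{proof}

\begin{lemma}\label{lem:move}
$\Mov_I(y)\le O(L)\left(\sum_{t\in I}(\eta V_t+D_t)+k\right)$.
\end{lemma}
\begin{proof}
We first show that for all $x,x'\in(0,1)$,
\begin{equation}\label{eq:taylor}
\left|(x-x')-m(x)(\logit x-\logit x')\right|\le\kl(x,x').
\end{equation}
Let $\Lambda(\xi)=\ln(1+e^\xi)$, $\xi=\logit x$ and $\xi'=\logit x'$. Then $x=\Lambda'(\xi)$, $x'=\Lambda'(\xi')$ and $m(x)=\Lambda''(\xi)$. By Taylor's formula, the left side of~\eqref{eq:taylor} is $|\int_\xi^{\xi'}(\xi'-s)\Lambda'''(s)\,ds|$, and the right side is $\int_\xi^{\xi'}(\xi'-s)\Lambda''(s)\,ds$. The inequality follows from $|\Lambda'''|\le\Lambda''$.

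Fix $t$. For a non-root node $u$, define the following sums over its slots:
\[
A^u=\sum m(z_e)a_e,\quad B^u=\sum m(z_e)b_e,\quad V^u=\sum m(z_e)|g_e|,\quad D^u=\sum w_e\kl(z_e,z'_e).
\]
Multiply~\eqref{eq:kkt} by $m(z_e)$, sum over the slots of $u$, and apply~\eqref{eq:taylor}. This gives
\begin{equation}\label{eq:node}
\left|w_u\Delta Z_u-(\eta V^u+B^u-A^u)\right|\le D^u.
\end{equation}

Suppose that the constraint $(u,J)$ is tight. Then $(z_{u,j})_{j\le|J|}$ majorizes $(z_e)_{e\in J}$. Indeed, the totals are equal, and by~\eqref{eq:poly} any $i$ entries of the second vector sum to at most the first $i$ entries of the first. Since $m$ is concave, Karamata's inequality gives $\sum_{j\le|J|}m(z_{u,j})\le\sum_{e\in J}m(z_e)$. Multiplying by $\nu_{u,J}$ and summing over $J$, we get
\[
B^u\le\sum_{v\text{ child of }u}A^v.
\]
Together with~\eqref{eq:node}, induction from the leaves gives
\[
A^u\le\sum_{v\subseteq u}\left(\eta V^v+D^v-w_v\Delta Z_v\right).
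\]
Inequality~\eqref{eq:node} also gives $w_u(-\Delta Z_u)_+\le A^u+D^u$. Let $\ell(v)\le L$ be the number of light nodes that contain $v$. Summing over the light nodes,
\[
\sum_{u\text{ light}}w_u(-\Delta Z_u)_+\le L(\eta V_t+2D_t)-\sum_{v\ne{\rm root}}\ell(v)w_v\Delta Z_v.
\]
Now use $|x|=2(-x)_++x$ in~\eqref{eq:light}, and sum over $t\in I$. All the terms that are linear in $\Delta Z$ telescope, and by~\eqref{eq:size} they contribute $O(Lk)$.
\end{proof}

\paragraph{Completing the proof.}
The service bound of Theorem~\ref{thm:frac} follows from~\eqref{eq:Rc} and Lemma~\ref{lem:regret}. The movement bound follows from Lemmas~\ref{lem:regret}, \ref{lem:var} and~\ref{lem:move}.

It remains to discuss the running time. The constraints~\eqref{eq:poly} can be separated by sorting, and the objective is strongly convex with modulus at least $d_{\min}$. So the ellipsoid method efficiently finds a point of $P_\delta$ within $\ell_1$-distance $\delta/t^2$ of the exact minimizer, and we use this point as $z_t$. The one-step inequalities above hold for the exact minimizer. Replacing it by $z_t$ changes $D(z^C\|\cdot)$, the loss $c_t$, and the vector $(Z_u)$ in $\ell_1$, by $O(1/t^2)$. These errors are summable, and are absorbed by the terms proportional to $k$. \hfill$\Box$

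\section{Rounding}

In this section $y_0,y_1,\ldots$ is a fixed sequence of measures of mass $k+\frac12$, revealed online.

\begin{theorem}\label{thm:round}
There is a polynomial time online procedure that outputs random configurations $A_t$ of $k$ servers such that $\E\,d(p,A_t)\le O(R(p,y_t))$ for all $p$ and $t$, and $\E\Mov_I(A)\le O(L^4)(\Mov_I(y)+k)$ for all $I$.
\end{theorem}

Let $s(p,y)$ be the smallest $s\ge0$ with $y(B(p,s))\ge1.3$. Theorem~\ref{thm:round} follows by applying the second lemma below to the output of the first.

\begin{lemma}\label{lem:gather}
There is a deterministic polynomial time online procedure that outputs measures $y'_t$ of mass $k+\frac12$ with $\Mov_I(y')\le O(L)(\Mov_I(y)+k)$ for all $I$, such that for all $p$ and $t$ some point $f$ satisfies
\[
d(p,f)+(1-y'_t(f))_+\,s(p,y'_t)\le O(R(p,y_t)).
\]
\end{lemma}

\begin{lemma}\label{lem:pool}
There is a polynomial time online procedure that outputs random configurations $A_t$ with $\E\Mov_I(A)\le O(L^3)(\Mov_I(y)+k)$ for all $I$, such that for all $p$, $f$ and $t$,
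\[
\E\,d(p,A_t)\le d(p,f)+120\,(1-y_t(f))_+\,s(p,y_t).
\]
\end{lemma}

Both proofs use the same charging argument. Fix an outcome $\rho$ of the random tree. A {\em record of level $r$}, where $r$ is a power of two, consists of a period $(t',t]\subseteq I$ and a union $U$ of clusters of level $r$, such that $|y_t(U)-y_{t'}(U)|\ge0.1$.

\begin{lemma}\label{lem:charge}
Consider a family of records in which any two with the same level and with overlapping periods have disjoint sets. Then the sum of their levels is at most $20\Mov^\rho_I(y)$.
\end{lemma}
\begin{proof}
By the triangle inequality and disjointness, the sum is at most
\[
10\sum_{t\in I}\sum_rr\sum_{Q\text{ of level }r}|y_t(Q)-y_{t-1}(Q)|.
\]
Moving a unit of mass over a $\rho$-distance $h$ affects two clusters at each level $r<h$, and no others. These levels sum to $h$.
\end{proof}

\subsection{Gathering isolated mass: proof of Lemma~\ref{lem:gather}}

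\paragraph{Cells.}
We maintain a family of {\em cells} $(a,r)$, where $a\in X$ and $r\in[d_{\min}/200,1]$ is a power of two. With respect to the current measure $y$, a pair $(a,r)$ is
\begin{itemize}
\item {\em fresh} if $y(B(a,r))\ge0.9$ and $y(B(a,100r))\le1.3$;
\item {\em valid} if $y(B(a,2r))\ge0.8$ and $y(B(a,20r))\le1.4$.
\end{itemize}
At each time we first delete the cells that are not valid. We then scan the fresh pairs $(p,s)$ in order of decreasing $s$. Say that $(p,s)$ is {\em covered} if some cell $(a,r)$ has $r\ge s$ and $d(a,p)\le3r$. If it is not covered, we make it a cell, and we {\em absorb} (that is, delete) every cell $(a,r)$ with $r<s$ and $d(a,p)\le3s$. After the scan, all cells are valid and all fresh pairs are covered.

We repeatedly use the fact that two balls of mass at least $0.8$ inside a set of mass at most $1.4$ must intersect. Suppose that $(p,s)$ is created and the cell $(a,r)$ survives. If $r\ge s$ and $d(a,p)\le19r$, then $B(p,s)\subseteq B(a,20r)$. So $B(p,s)$ meets $B(a,2r)$, and $(p,s)$ was covered, a contradiction. If $r\le s$ and $d(a,p)\le98s$, then $B(a,2r)\subseteq B(p,100s)$. So $d(a,p)\le3s$, and $(a,r)$ either covered $(p,s)$ or was absorbed, again a contradiction. Thus at all times:
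\begin{enumerate}
\item[(i)] the balls $B(a,9r)$ of the cells are disjoint, and so there are $O(k)$ cells;
\item[(ii)] for cells of equal radius, the balls $B(a,21r)$ are disjoint.
\end{enumerate}
Also, a new cell absorbs at most one cell, since otherwise $y(B(p,100s))\ge1.6$.

Let $\Sigma$ be the sum of the radii of all the cells that exist during $I$ or just before it. We claim that
\begin{equation}\label{eq:cells}
\Sigma\le O(L\Mov_I(y)+k).
\end{equation}
Absorption arranges the cells in disjoint chains, along which the radius at least doubles. So it is enough to count the last cell of each chain. That cell is present at the end of $I$, or is deleted as invalid. The cells present at the start or at the end of $I$ contribute $O(k)$.

Consider then a cell that is created and becomes invalid within $I$. If the first condition of validity fails, let $U$ be the union of the clusters of level $r$ that meet $B(a,r)$. Then $U\subseteq B(a,2r)$, and the mass of $U$ has dropped by at least $0.1$ since the cell was created. If the second condition fails, use the clusters of level $r$ that meet $B(a,20r)$. Then $U\subseteq B(a,21r)$, and its mass has grown by at least $0.1$. By (ii), Lemma~\ref{lem:charge} applies to these records. The cells do not depend on $\rho$, so taking the expectation over $\rho$ proves~\eqref{eq:cells}.

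\paragraph{Anchors.}
Each cell $(a,r)$ has an {\em anchor} in $B(a,4r)$. For $f\in B(a,4r)$ let
\[
Q(f)=\int_0^r(1-y(B(f,s)))_+\,ds=\max_{0\le\lambda\le r}\Big(\lambda-\sum_iy(i)\,(\lambda-d(f,i))_+\Big).
\]
If $f,f'\in B(a,4r)$ and $s<d(f,f')/8\le r$, then $B(f,s)$ and $B(f',s)$ are disjoint and have total mass at most $1.4$. Hence $Q(f)+Q(f')\ge0.6\,d(f,f')/8$, and so
\[
d(f,f')\le14\,(Q(f)+Q(f')).
\]
The anchor $f$ starts at a minimizer of $Q$. It jumps to a current minimizer whenever $Q(f)>2\min Q$. Therefore
\begin{equation}\label{eq:anchor}
d(p,f)\le42\,Q(p)\le42\,R(p,y)\qquad\text{for all }p\in B(a,4r).
\end{equation}
The length of a jump is at most $42$ times the resulting drop in $Q(f)$. The functions $(\lambda-d(f,\cdot))_+$ are $1$-Lipschitz and supported in $B(a,5r)$. By (i), moving mass between two points affects at most two cells. So the change from $y_{t-1}$ to $y_t$ increases the values $Q(f)$ by at most $2W(y_{t-1},y_t)$ in total. Since always $0\le Q\le r$, the jumps during $I$ have total length $O(\Sigma+\Mov_I(y))$.

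\paragraph{The new measure.}
For a cell $(a,r)$ let $\omega(i)=\min\{1,(5-d(a,i)/r)_+\}$. We obtain $y'$ from $y$ by moving, for each cell and each point $i$, a fraction $\omega(i)$ of the mass at $i$ to the anchor. In particular, the anchor receives all the mass of $B(a,4r)$, and the cell moves mass by at most $9r$.

To bound $\Mov_I(y')$, split step $t$ into four parts: deleting cells, replacing $y_{t-1}$ by $y_t$, moving anchors, and creating cells. In the first, third and fourth parts, the cell involved is valid for the measure in use, so it gathers mass at most $1.4$. These parts cost $O(\Sigma+\Mov_I(y))$ in total. For the second part, let $h$ be $1$-Lipschitz. Then
\[
\inner{h,y'}=\Big\langle h+\sum_{\rm cells}\omega\cdot(h(f)-h),\ y\Big\rangle.
\]
Each summand is $10$-Lipschitz and their supports are disjoint. So this part costs at most $21\,W(y_{t-1},y_t)$. With~\eqref{eq:cells}, this proves the movement bound.

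Finally, fix $p$ and a time, and write $s=s(p,y)$ and $R=R(p,y)$. Suppose first that $B(p,s)$ meets $B(a,5r)$ for some cell with $r\ge s$. Then $B(p,s)\subseteq B(a,7r)$, so it meets $B(a,2r)$, and so $B(p,s)\subseteq B(a,4r)$. The anchor $f$ of this cell has $y'(f)\ge1$, and~\eqref{eq:anchor} finishes the proof.

Otherwise the mass of $B(p,s)$ moves by at most $9s$, and so $s(p,y')\le10s$. If $s\le2000R$, take $f=p$. If not, let $r_0\in[s/200,s/100)$ be a power of two. Then $y(B(p,r_0))\ge1-R/r_0\ge0.9$, so $(p,r_0)$ is fresh. It is covered by a cell $(a,r)$, and then $B(p,r_0)\subseteq B(a,4r)$. The anchor $f$ of this cell satisfies~\eqref{eq:anchor}, and $(1-y'(f))_+\cdot10s\le10sR/r_0\le2000R$. \hfill$\Box$

\subsection{Rounding on a tree}

We need a form of tree rounding that is efficient and removes the extra half server. It combines the map $\sigma$ of~\cite{BCLLM} with pivotal sampling~\cite{DT,Sri}. Related statements appear in~\cite{BBMN,CC}.

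\begin{lemma}\label{lem:tree}
Let $\hat\rho$ be an ultrametric on a finite set $\hat X$. Assume that its nonzero values are powers of two, and that each cluster has at most $2n$ children. There is a random map $\mathcal A$, computable in polynomial time, from measures of mass $k+\frac12$ on $\hat X$ to multisets of $k$ points, such that for all measures $\mu,\mu'$ and every cluster $v$,
\[
\Pr[\mathcal A(\mu)\cap v=\emptyset]\le2(1-\mu(v))_+,\qquad
\E\,W^{\hat\rho}(\mathcal A(\mu),\mathcal A(\mu'))\le O(L)\,W^{\hat\rho}(\mu,\mu').
\]
\end{lemma}
\begin{proof}
The function $\sigma(x)=\lfloor x\rfloor+2(x-\lfloor x\rfloor-\frac12)_+$ is superadditive and $2$-Lipschitz, and $\sigma(k+\frac12)=k$. Give each cluster $v$ the mass $\nu(v)=\sigma(\mu(v))$. Add to each internal cluster an extra leaf, located at a fixed point of the cluster, that holds the difference between its mass and the total mass of its children. Then arrange the children of each cluster in a balanced binary tree. We obtain a measure $\nu$ of mass $k$ on the leaves of a binary tree.

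Draw an independent uniform $\xi_x\in[0,1]$ for each internal node $x$. Put $k$ servers at the root, and pass them down as follows. Suppose that the masses of the two children of $x$ have fractional parts $a$ and $b$. Each child first receives the integer part of its mass. If two servers remain, each child gets one. If one remains, it goes to the first child when $\xi_x\le q_x$ and to the second otherwise, where
\[
q_x=\frac a{a+b}\ \text{ if }a+b\le1,\qquad q_x=\frac{1-b}{2-a-b}\ \text{ if }a+b\ge1.
\]
By induction from the root, each node $x$ receives $\lfloor\nu(x)\rfloor$ or $\lceil\nu(x)\rceil$ servers, with mean $\nu(x)$. In particular, exactly one server remains at $x$ with probability $\pi_x=\min(a+b,2-a-b)$, and $q_x$ is irrelevant when $\pi_x=0$. The first claim follows from $(1-\sigma(x))_+\le2(1-x)_+$.

For the second claim, move linearly from $\nu$ to $\nu'$. Cut the segment into finitely many closed pieces on which the integer parts and the formula for each $q_x$ are fixed, allowing a fractional part of $1$ at an endpoint. At a common endpoint, the two descriptions give the same outcome almost surely. Indeed, a child of integral mass receives exactly that many servers in both, and the two formulas agree when $a+b=1$.

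Within a piece, the outcome changes only when some $q_x$ crosses $\xi_x$. The crossing matters only if one server remains at $x$. This event is determined by the ancestors of $x$, and has probability $\pi_x$. When it happens, exactly one server moves, within $x$, because giving a node one more server gives exactly one leaf below it one more server. Direct differentiation gives $\pi_x|dq_x|\le|da|+|db|$. So the expected cost is at most
\[
\sum_x\diam(x)\sum_{x'\text{ child of }x}|\nu(x')-\nu'(x')|.
\]
Each cluster was replaced by a binary tree of depth $O(L)$. So this is at most
\[
O(L)\sum_{\text{clusters }v}\diam(v)\Big(|\mu(v)-\mu'(v)|+\sum_{v'\text{ child of }v}|\mu(v')-\mu'(v')|\Big).
\]
Diameters decrease geometrically down the tree, so the last sum is $O(W^{\hat\rho}(\mu,\mu'))$.
\end{proof}

\subsection{Fusing clusters: proof of Lemma~\ref{lem:pool}}

\paragraph{Pools.}
Sample a random tree $\rho$. A {\em pool} is a triple $(g,r,G)$, where $r\in[d_{\min},1]$ is a power of two and $G\subseteq B(g,2r)$ is a union of clusters of level $r/2$. It is {\em valid} for the current measure $y$ if
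\[
1\le y(G)\le3,\qquad\text{and}\qquad y(B(q,r/4))<1.3\ \text{ for all }q\in B(g,4r).
\]
Call a point $p$ {\em safe} if $B(p,60\,s(p,y))$ contains a point of mass at least $1$, or contains the ball $B(g,2r)$ of some pool. At each time we delete the invalid pools. Then, as long as some point $p$ is not safe, we create a pool as follows.

Let $s=s(p,y)$, which is positive. Start with $g=p$ and a power of two $r\in[s,2s)$. While some $q\in B(g,4r)$ has $y(B(q,r/2))\ge1.2$, replace $(g,r)$ by $(q,r/2)$. Throughout, $y(B(g,r))\ge1.2$ and $d(p,g)\le16s$. Since $p$ is not safe, $B(g,r)$ is never a single point, so the process stops with $r\ge d_{\min}$. At that moment each cluster of level $r/2$ that meets $B(g,r)$ has mass less than $1.2$. So some union $G$ of such clusters has $1.2\le y(G)\le2.4$. The pool $(g,r,G)$ is valid, and it makes $p$ safe because $B(g,2r)\subseteq B(p,20s)$.

The sets $G$ of the pools remain disjoint. To see this, suppose that an existing pool $(g',r',G')$ meets $B(p,20s)$. If $r'\ge10s$, then $p\in B(g',4r')$ and $s\le r'/4$, so that pool is invalid. If $r'<10s$, then $B(g',2r')\subseteq B(p,60s)$, so $p$ was safe. Both are impossible. It follows that there are $O(k)$ pools at any time. Moreover, pools of equal radius have disjoint balls $B(g,5r)$, since $r'=r$ and $d(g,g')\le10r$ would give $B(g',2r')\subseteq B(p,40s)$.

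Suppose that a pool is created and deleted within $I$. One possibility is that $y(G)$ has changed by at least $0.2$, and then we let $U=G$. Otherwise some $q\in B(g,4r)$ now has $y(B(q,r/4))\ge1.3$, while at creation $y(B(q,r/2))<1.2$. Then we let $U$ be the union of the clusters of level $r/4$ that meet $B(q,r/4)$. In both cases we get a record of level $r/4$ with $U\subseteq B(g,5r)$. By Lemma~\ref{lem:charge}, the radii of all the pools created or deleted during $I$ sum to
\begin{equation}\label{eq:pools}
O(\Mov^\rho_I(y)+k).
\end{equation}

\paragraph{A fixed tree that contains all possible pools.}
A {\em label} is a pair $(g,r)$, where $g\in X$ and $r$ is either $0$ or a power of two in $[d_{\min},1]$. Let $\hat X$ consist of all triples $(i,g,r)$ such that $(g,r)$ is a label and $i\in B(g,2r)$. Sample a second, independent random tree $\rho'$, and define
\[
\hat\rho\big((i,g,r),(j,g',r')\big)=
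\begin{cases}
\min\{\rho'(i,j),\,4r\}&(g,r)=(g',r'),\\
\max\{\rho'(g,g'),\,8r,\,8r'\}&\text{otherwise.}
\end{cases}
\]
This is an ultrametric in which each label forms a cluster, and it is at least $d(i,j)/2$. Every cluster has at most $2n$ children. This is clear inside a label. For a cluster of diameter $h$ with several labels, at most $n$ children are labels with $8r=h$, and the other children correspond to disjoint sets of centers $g$.

Lift $y_t$ to a measure $\hat y_t$ on $\hat X$. The mass at $i$ goes to $(i,g,r)$ if $i$ lies in the set of a pool $(g,r,G)$, and to $(i,i,0)$ otherwise. Let $A_t$ be the projection of $\mathcal A(\hat y_t)$ to the first coordinate, where $\mathcal A$ is sampled once, as in Lemma~\ref{lem:tree}.

A cluster of mass at least $1$ contains a server almost surely. Since every $p$ is safe, $d(p,A_t)\le60\,s(p,y_t)$. Also, $f\notin A_t$ with probability at most $2(1-y_t(f))_+$. This proves the service bound.

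For the movement bound, fix $\rho$ and take the expectation over $\rho'$. Split each step into deleting pools, changing the measure, and creating pools. Deleting or creating a pool moves mass at most $3$ over an expected $\hat\rho$-distance $O(Lr)$. Now consider mass that moves from $i$ to $j$ while the pools are fixed. If the two labels are equal, it travels at most $\rho'(i,j)$. Suppose that they are different labels $(g,r)$ and $(g',r')$. Then $r,r'\le\rho(i,j)$, because a pool of radius $r$ is a union of clusters of level $r/2$. So $d(g,g')\le5\rho(i,j)$. In both cases the expected distance is $O(L)\rho(i,j)$. With~\eqref{eq:pools}, we get
\[
\E\Mov^{\hat\rho}_I(\hat y)\le O(L)\left(\E\Mov^\rho_I(y)+k\right)\le O(L^2)(\Mov_I(y)+k).
\]
Lemma~\ref{lem:tree} loses one more factor of $O(L)$. \hfill$\Box$

\section{$k$-Server}

\subsection{Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
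Run the algorithm of Theorem~\ref{thm:frac} with $\eps=1$ and $\eta=1/(\gamma L^6)$. Round its output by Theorem~\ref{thm:round}, with independent randomness. Here $K=\gamma L^8(\Mov_I(C)+k)$. We get $\E\Ser_I(A)=O(\Ser_I(C)+K)$, and
\[
\gamma\,\E\Mov_I(A)\le O(\gamma L^4)\left(\eta L^2(\Ser_I(C)+K)+k\right)=O(\Ser_I(C)+K).
\]
Moving from the given initial configuration to the first rounded one adds at most $\gamma k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aug}]
Take $L=\Theta(\log(n/\eps))$ and $\eta=\eps^2/L^6$. Let $y_t$ and $A_t$ be given by Theorems~\ref{thm:frac} and~\ref{thm:round}. Add $\lceil(k+\frac12)\ln(1/\eps)\rceil$ servers. Given $y$, each of them independently follows an optimal transport plan from $y_{t-1}$ to $y_t$, so that its position has distribution $y_t/(k+\frac12)$. Their expected movement is $O(L)\Mov_I(y)$, plus $O(Lk)$ for the initial placement.

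A ball $B$ contains no added server with probability at most $\eps^{y_t(B)}$, which by convexity is at most $(1-y_t(B))_++\eps$. So, given $y$, the expected distance from $p$ to the nearest server is at most
\[
\int_0^1\left((1-y_t(B(p,s)))_++\eps\right)\Pr[d(p,A_t)>s]\,ds\le(1+O(\eps))\,R(p,y_t).
\]
The total expected cost is therefore at most
\[
(1+O(\eps))\,\E\Ser_I(y)+O(L^4)(\E\Mov_I(y)+k)\le(1+O(\eps))\Ser_I(C)+O(K).
\]
Here $K=\eps^{-2}L^8(\Mov_I(C)+k)$. Rescaling $\eps$ by a constant finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:base}]
Simulate the given algorithm and the algorithm of Theorem~\ref{thm:main}. End a phase when both have paid at least $k$ in it. In each phase, follow the first until it has paid $k$, and then follow the second. One step costs at most $3k$ and one switch costs at most $k$, so a phase costs $O(k)$. Each complete phase costs both algorithms at least $k$. Hence, on every interval, we pay $O(1)$ times the smaller of their costs, plus $O(k)$.
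\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:static}]
We restrict the metric to the points seen so far, in the spirit of~\cite{HGKP}. Let $H=k\log_2^8(T+k)$. At the start of an epoch, let $X'$ consist of the earlier requests and $k+1$ fixed points. Run the algorithm of Theorem~\ref{thm:main} on $X'$, replacing $p_t$ by a nearest point $p'_t\in X'$. End the epoch when the errors $e_t=d(p_t,p'_t)$ add up to at least $H$.

Fix a configuration $C$. Moving its points to their nearest points in $X'$ gives $C'$ with $d(p'_t,C')\le2d(p_t,C)+2e_t$. So an epoch $I$ costs $O(\Ser_I(C)+H)$. If $c$ is the point of $C$ nearest to $p_t$, then $e_t\le d(p_t,c)+d(c,X')$. If every request of a complete epoch has $d(c,X')\le\max\{2d(p_t,c),1/T\}$, then $H\le2\Ser_I(C)+|I|/T$. In any other complete epoch, one of the $k$ numbers $d(c,X')$ is larger than $1/T$ and is halved for the next epoch. There are $O(k\log(T+k))$ such epochs.
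\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
Feed the clients one at a time to the algorithm of Theorem~\ref{thm:main}, with parameter $\gamma+r$. In each round, play the configuration that it held when the round began. This increases the distance of each client by at most the movement during its round. So the total cost is at most $\Ser(A)+(\gamma+r)\Mov(A)$.
\end{proof}

\subsection{Lower bounds}

\paragraph{The metric.}
Take $m$ Boolean variables and a family of clauses over them, and let $k=2m$. There is a {\em type} $a_\ell$ for each literal $\ell$, a type $b_v$ for each variable $v$, and a type for each clause. Each type has $m^2$ {\em request points}. For each literal $\ell$ there are two more points, $T_\ell$ and $F_\ell$. Join $T_\ell$ to all the points of type $a_\ell$, and to all the points of the clauses that contain $\ell$. Join $F_\ell$ to all the points of types $a_\ell$ and $b_v$, where $v$ is the variable of $\ell$.

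The metric is the graph distance, truncated at $4$. We compute in these units, and divide by $4$ to get diameter $1$. Two distinct request points are at distance $2$ if they have a common neighbor, and at distance $4$ otherwise. The servers start at request points.

\paragraph{Rounds.}
To request a type means to request a uniformly random point of that type. Let $\Gamma$ be a set of clauses with pairwise disjoint sets of variables. A {\em round with test $\Gamma$} requests all the types $a_\ell$, then all the types $b_v$, and then the clauses of $\Gamma$. It is padded to exactly $4m$ requests with requests of type $b_1$.

An assignment defines a configuration, with a server at $T_\ell$ for each true literal and at $F_\ell$ for each false literal. If the assignment satisfies $\Gamma$, this configuration is at distance $1$ from every request, and pays $8m$ for the round.

We may assume that the online algorithm is lazy: in each step it moves one server to the request, and moves nothing else. The standard conversion simulates the original algorithm and postpones all other moves. It is efficient, and by the triangle inequality it does not increase the total cost.

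\begin{lemma}\label{lem:commit}
The moves of a lazy algorithm on the first $3m$ requests of a round determine an assignment $\tau$ such that the expected cost of the round is at least
\[
8m-16+\E\left[\text{number of clauses of $\Gamma$ violated by $\tau$}\right].
\]
\end{lemma}
\begin{proof}
Call a move of length $4$ a {\em jump}, and let $Y$ be the number of jumps in the round. A request lands on an occupied point with probability at most $k/m^2$, and otherwise it costs at least $2$. So the expected cost is at least $8m-16+2\E Y$.

Different types $a_\ell$ are at distance $4$, so reusing a server among the first $2m$ requests is a jump. Hence at most $Y$ servers are unused after these requests. Call a later request {\em bad} if it is served by a jump, or by a server that has not yet been used in this round. There are at most $2Y$ bad requests.

If the request $b_v$ is not bad, its server comes from this round's request $a_\ell$, for a literal $\ell$ of $v$. Let $\tau$ make $\ell$ false. Set the remaining variables arbitrarily. Now suppose that a clause request is not bad. The clauses of $\Gamma$ share no variables, so its server comes from this round's request $a_\ell$, for a literal $\ell$ of the clause. Let $v$ be the variable of $\ell$. If $b_v$ is not bad either, it was served from the opposite literal, and so $\ell$ is true.

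Thus each violated clause is bad itself, or contains a variable $v$ for which $b_v$ is bad. These bad requests are distinct for distinct clauses. So at most $2Y$ clauses are violated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Consider formulas in which every clause has three distinct variables and every variable appears in five clauses. There is a constant $\zeta>0$ for which it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a $\zeta$ fraction of the clauses~\cite{Feige}.

Each clause shares variables with at most $12$ others. So we can greedily split the $5m/3$ clauses into $13$ tests. Build the metric, which has $\poly(m)$ points, and run rounds with independent, uniformly random tests.

If the formula is satisfiable, some fixed configuration pays $2$ per request. For a suitable $T=\poly(m)$, an algorithm as in the theorem then has expected cost at most $2(1+2\eps)T$. In the other case, the test of a round is independent of $\tau$, so the expected number of violated clauses is at least $5\zeta m/39\ge\zeta m/8$. For large $m$, Lemma~\ref{lem:commit} shows that the expected cost is at least $2(1+\zeta/100)T$.

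Take $\eps=\zeta/300$. The cost of a lazy algorithm lies in $[0,4T]$. So a constant number of independent runs distinguishes the two cases with probability at least $2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldc}]
For each $i$ and each of its disjoint sets $J$, fix $h_{i,J}:\{0,1\}^J\to\{0,1\}$ with $h_{i,J}(\mathrm{Enc}(x)|_J)=x_i$ for all $x$. For each such $J$ and each pattern $\pi\in\{0,1\}^J$, take the clause that forbids $\pi$ on $J$. Since $N\le m$, the resulting metric has $O(2^qm^4)$ points.

Choose $x\in\{0,1\}^N$ uniformly, and run $N$ rounds. In round $i$, choose an independent uniform pattern $\pi$ for each set $J$ of the index $i$. Put the clause that forbids $\pi$ in the test if $h_{i,J}(\pi)\ne x_i$. The assignment $\mathrm{Enc}(x)$ satisfies all the tests, so a fixed configuration pays $8mN$.

The assignment $\tau$ of round $i$ is independent of $x_i$ and of the patterns of that round. The set $J$ contributes a violated clause when $\pi=\tau|_J$ and $h_{i,J}(\tau|_J)\ne x_i$. This has probability at least $2^{-q-1}$. Let $\eps=\zeta2^{-q-6}$. By Lemma~\ref{lem:commit}, for large $m$ the expected cost of the algorithm is at least
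\[
N(8m-16+32\eps m)\ge(1+\eps)\,8mN+16\eps mN.
\]
Now repeat the experiment many times, with a new $x$ each time. In our units the benchmark moves at most $4k=8m$ per repetition. As the number of repetitions grows, any additive constant becomes negligible. So $8m\beta\ge16\eps mN$, and in particular $\beta\ge\eps N$.

For the second part we use the codes of Efremenko~\cite{Efr}, which build on the work of Yekhanin~\cite{Yek}. They encode $N$ symbols of a fixed finite field by $m'=\exp\exp(O(\sqrt{\log N\log\log N}))$ symbols. Their decoder makes a constant number $q'$ of nonadaptive queries, each uniformly distributed, and is always correct on codewords. It avoids any set of fewer than $m'/q'$ positions with positive probability. So for each $i$ we can greedily choose $m'/q'^2$ disjoint query sets. Restrict the messages to bits, and write the code symbols in binary. This gives $(q,\zeta)$-codes with absolute constants $q$ and $\zeta$, and with
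\[
N\ge\exp\left(\Omega\left(\frac{(\log\log m)^2}{\log\log\log m}\right)\right).
\]
Since $n=\poly(m)$, the theorem follows.
\end{proof}

\end{document}
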